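# Between log n and √n: The Optimal Regret Rates of Linear Bandits with Infinitely Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instance-dependent regret of a linear bandit grows like $\log n$ when there are finitely many arms, and like $\sqrt n$ on the ball. We ask what lies in between. Lipschitz bandits are known to have a gap here. Linear bandits have none: every function that is $\omega(\log n)$ and $O(\sqrt n)$ is, up to constant factors, the optimal rate of some compact action set in the plane. In every dimension we characterise the action sets with a polylogarithmic or sub-polynomial rate by a flatness property of the support function. We also construct an action set on which every rate $n^p$ is achievable although no policy is consistent, and another on which nearly logarithmic regret is achievable while optimism suffers $n^{1/2-o(1)}$ at a fixed parameter.

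## 1 INTRODUCTION

Let $\mathcal A\subset\mathbb R^d$ be a compact set of actions that spans $\mathbb R^d$. In each of $n$ rounds a learner picks $A_t\in\mathcal A$ and sees $Y_t=\langle A_t,\theta\rangle+\eta_t$, where $\theta\in\mathbb R^d$ is unknown and the $\eta_t$ are independent standard Gaussians. The regret of a policy is
$$R_\theta(n)=\mathbb E_\theta\Big[\sum_{t=1}^n\max_{x\in\mathcal A}\langle x-A_t,\theta\rangle\Big].$$
A policy is *consistent* if $R_\theta(n)=o(n^p)$ for all $\theta$ and all $p>0$. For finite $\mathcal A$ and a unique optimal arm, Lattimore and Szepesvári (2017) showed that the best consistent policies have regret $(c(\mathcal A,\theta)+o(1))\log n$, and they identified the constant. Their examples show that one arm close to the optimal arm can make this constant very large. An infinite action set can contain such arms at every scale, so even the order of growth is in question.

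Call $f:\mathbb N\to[1,\infty)$ *achievable* for $\mathcal A$ if one policy has $R_\theta(n)=O(f(n))$ for every $\theta$, with a constant that may depend on $\theta$. Call $f$ an *optimal rate* if it is achievable and no policy has $R_\theta(n)=o(f(n))$ for every $\theta$. Which functions are optimal rates, and what feature of $\mathcal A$ decides the rate?

Two regimes are familiar. Polytopes behave like finite sets, while curved sets such as the ball have regret of order $\sqrt n$ (Dani et al., 2008; Rusmevichientong and Tsitsiklis, 2010). There is good reason to expect nothing else. For Lipschitz bandits, Kleinberg and Slivkins (2010) proved that either every $\omega(\log n)$ rate is achievable or no $o(\sqrt n)$ rate is. On a compact metric space the first case holds exactly when the space is countable. Similar gaps occur between the possible rates of learning curves (Bousquet et al., 2021).

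We show that linear bandits are different. Every function that is $\omega(\log n)$ and $O(\sqrt n)$ is an optimal rate, already for $d=2$ (Theorem 11). Cardinality does not decide the rate. What matters is whether the parameter space splits into countably many pieces, within each of which nearby parameters share an almost optimal action. This condition determines the rate up to squaring and a logarithmic factor (Theorems 2 and 8). It therefore gives exact criteria for polylogarithmic and sub-polynomial rates (Corollary 9).

Recent work on infinite action sets treats the two ends of the range. Wang (2026) proves an $O(d\sqrt n)$ bound for every compact action set. Zhao and Tan (2026) obtain logarithmic regret at parameters where the gap grows linearly with the distance from the optimal action. General complexity measures such as that of Foster et al. (2023) concern the minimax regret, where the hard parameter changes with $n$ and even two arms cost $\sqrt n$. We know of no earlier action set with optimal rate $n^{1/3}$, say, or $\log^2 n$.

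## 2 NOTATION

The support function of $\mathcal A$ is $h(\theta)=\max_{x\in\mathcal A}\langle x,\theta\rangle$, and the gap of action $x$ is $\Delta_x(\theta)=h(\theta)-\langle x,\theta\rangle$. For non-empty bounded $S,E\subset\mathbb R^d$ let
$$g(S)=\min_{x\in\mathcal A}\sup_{\theta\in S}\Delta_x(\theta),\qquad \omega_E(r)=\sup\{g(S):\emptyset\ne S\subseteq E,\ \operatorname{diam}S\le r\}.$$
Thus $\omega_E(r)$ bounds the loss per round of a learner who knows that $\theta\in E$ and has located it in a set of diameter $r$. Scaling $\mathcal A$ and $\theta$ in opposite directions does not change the problem, so we assume $\|x\|\le1$ on $\mathcal A$ when convenient.

Policies may randomise and may depend on the horizon. The law of the history is $\mathbb P_\theta$, and
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})=\tfrac12\,\mathbb E_\theta\Big[\sum_{t=1}^n\langle A_t,\theta-\theta'\rangle^2\Big].\tag{1}$$
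Together with Pinsker's inequality, this shows that $\theta\mapsto R_\theta(n)$ is continuous for every policy.

We fix a basis $B\subseteq\mathcal A$ of $\mathbb R^d$. There is a $\kappa>0$ such that, after each element of $B$ has been played $N$ times, the least squares estimate satisfies
$$\mathbb P_\theta(\|\hat\theta-\theta\|\ge r)\le 2d\exp(-\kappa Nr^2).\tag{2}$$

## 3 LOWER BOUND

**Definition 1.** The set $\mathcal A$ is *$f$-flat* if $\mathbb R^d$ is a countable union of compact sets $E$, each of which has a constant $C$ with
$$\omega_E\Big(\frac1{Cf(n)}\Big)\le\frac{Cf(n)}n\qquad\text{for all }n.\tag{3}$$

The definition mentions neither policies nor noise. It asks that on small subsets of $E$ the support function be very close to one of the linear functions $\langle x,\cdot\rangle$.

**Theorem 2.** *If $f$ is achievable, then $\mathcal A$ is $f$-flat.*

Informally, regret $f(n)$ pays for locating $\theta$ to within $1/f(n)$ and no better. The parameters that remain must therefore share an action that is good enough to play $n$ times. A first consequence is that consistency requires many corners. The proof is in Appendix A.

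**Corollary 3.** *If a consistent policy exists, then every non-empty open set of parameters contains a ball on which a single action is optimal.*

**Example 4.** If $\mathcal A$ is countable, then the sets $E=\{\theta:\Delta_x(\theta)=0,\ \|\theta\|\le l\}$ with $x\in\mathcal A$ and $l\in\mathbb N$ cover $\mathbb R^d$, and each has $\omega_E\equiv0$. So $\mathcal A$ is $f$-flat for every $f$.

**Example 5.** For $d\ge2$ and $1<p<\infty$, no point of the $\ell_p$ ball is optimal on an open set of parameters. These sets admit no consistent policy.

The closest earlier result is the dichotomy of Kleinberg and Slivkins (2010), whose notion of tractability is our notion of achievability. Their lower bound hides Lipschitz bumps in a tree of nested balls. Linear functions cannot form such bumps, and Theorem 11 shows that their conclusion fails here. The use of countable closed covers to describe pointwise guarantees comes from hypothesis testing (Dembo and Peres, 1994).

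## 4 PROOF OF THEOREM 2

We need a standard change of measure. For $0\le t<n$ let $\mathcal F_t$ be generated by $A_1,Y_1,\dots,A_t,Y_t,A_{t+1}$, and let $\mathcal F_n$ be generated by the whole history.

**Lemma 6.** *Let $\sigma\le n$ be a stopping time and let $F\in\mathcal F_\sigma$ be an event on which $\sum_{t\le\sigma}\langle A_t,\theta-\theta'\rangle^2\le1$. Then $\mathbb P_\theta(F)^2\le e\,\mathbb P_{\theta'}(F)$.*

*Proof.* Put $u=\theta-\theta'$ and let $Z$ be the density of $\mathbb P_\theta$ with respect to $\mathbb P_{\theta'}$ on $\mathcal F_\sigma$. By the form of the Gaussian likelihood, $Z^2\exp(-\sum_{t\le\sigma}\langle A_t,u\rangle^2)$ is the corresponding density of $\mathbb P_{\theta'+2u}$, so it has mean one. Hence $\mathbb E_{\theta'}[Z^2\mathbf 1_F]\le e$. Apply Cauchy–Schwarz to $\mathbb P_\theta(F)=\mathbb E_{\theta'}[Z\mathbf 1_F]$. ∎

The main step concerns parameters with the same optimal value. An action can distinguish two such parameters only by being sub-optimal for one of them.

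**Lemma 7.** *Assume $\|x\|\le1$ on $\mathcal A$. Let $S$ be a non-empty compact set of diameter at most $r$ on which $h$ is constant. Then every policy satisfies*
$$\max_{\theta\in S}R_\theta(n)\ge\frac{\min\{n\,g(S),\,1/r\}}{e(d+1)^3}.$$

*Proof.* Let $\gamma$ be the numerator, which we may assume is positive, and let $G(x)=\max_{\theta\in S}\Delta_x(\theta)$. For $\theta,\theta'\in S$ we have $\langle x,\theta-\theta'\rangle=\Delta_x(\theta')-\Delta_x(\theta)$. The absolute value of this quantity is at most $G(x)$ and also at most $r$, so
$$\langle x,\theta-\theta'\rangle^2\le r\,G(x).\tag{4}$$

The compact set $\{(\theta,h(\theta)):\theta\in S\}$ has a barycentric spanner (Awerbuch and Kleinberg, 2004). That is, there are $\theta_1,\dots,\theta_k\in S$ with $k\le d+1$ such that each of its elements is a linear combination of the $(\theta_i,h(\theta_i))$ with coefficients in $[-1,1]$. Gaps are non-negative and linear in $(\theta,h(\theta))$, so
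$$G(x)\le\sum_{i=1}^k\Delta_x(\theta_i).\tag{5}$$

Let $\tau$ be the first round with $\sum_{t\le\tau}G(A_t)\ge\gamma$. Since $G\ge g(S)$, we have $\tau\le n$. Then $\sigma=\tau-1$ is a stopping time, and the events
$$F_i=\Big\{\sum_{t\le\tau}\Delta_{A_t}(\theta_i)\ge\gamma/k\Big\}$$
belong to $\mathcal F_\sigma$. By (5) they cover the sample space, so $\mathbb P_{\theta_1}(F_i)\ge1/k$ for some $i$. By (4), $\sum_{t\le\sigma}\langle A_t,\theta_1-\theta_i\rangle^2\le r\gamma\le1$. Lemma 6 gives $\mathbb P_{\theta_i}(F_i)\ge1/(ek^2)$, and therefore $R_{\theta_i}(n)\ge\gamma/(ek^3)$. ∎

*Proof of Theorem 2.* Assume $\|x\|\le1$ on $\mathcal A$ and take a policy that achieves $f$. For $c\in\{-1,0,1\}$ and $m\in\mathbb N$ the set
$$D=D_{c,m}=\{\theta:\ h(\theta)=c,\ \|\theta\|\le m,\ R_\theta(n)\le mf(n)\text{ for all }n\}$$
is compact, because the regret is continuous. Let $M=e(d+1)^3m$. If $S\subseteq D$ has diameter at most $1/(2Mf(n))$, then Lemma 7 applied to its closure gives
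$$\min\{n\,g(S),\,2Mf(n)\}\le Mf(n).$$
Hence $g(S)\le Mf(n)/n$, and $D$ satisfies (3) with $C=2M$.

The sets $D_{0,m}$ cover $\{h=0\}$. Since $h$ is positively homogeneous, the rest of $\mathbb R^d$ is covered by the compact sets
$$E=\{\lambda\theta:\theta\in D_{c,m},\ 1/l\le\lambda\le l\},\qquad c=\pm1,\quad m,l\in\mathbb N.$$
The map $y\mapsto y/|h(y)|$ sends $E$ to $D_{c,m}$. It is Lipschitz on $E$, with constant $L$ say, because $h$ is Lipschitz, $E$ is bounded and $|h|\ge1/l$ on $E$. Since $\Delta_x(\lambda\theta)=\lambda\Delta_x(\theta)$, we get $\omega_E(r)\le l\,\omega_{D_{c,m}}(Lr)$. So $E$ satisfies (3) as well. ∎

## 5 AN EXPLORE-THEN-COMMIT STRATEGY

Theorem 2 has the following converse.

**Theorem 8.** *If $f(n)\to\infty$ and $\mathcal A$ is $f$-flat, then $f(n)^2\log(en)$ is achievable.*

Remark 16 shows that this conclusion cannot be improved in general. Squaring preserves the most natural classes of rates, so for these the two theorems give exact criteria. The proof is in Appendix A.

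**Corollary 9.** *In the following, a cover is a countable cover of $\mathbb R^d$ by compact sets $E$. The bounds hold as $r\to0$, with constants that may depend on $E$ and on the exponent.*

*(a) A polylogarithmic rate is achievable if and only if, for some $a>0$, there is a cover with $\omega_E(r)=O(\exp(-r^{-a}))$.*

*(b) A rate $n^{o(1)}$ is achievable if and only if there is a cover with $\omega_E(r)=O(r^q)$ for all $q$.*

*(c) Every rate $n^p$ with $p>0$ is achievable if and only if for each $q$ there is a cover with $\omega_E(r)=O(r^q)$.*

The strategy has a *selection* phase, which finds a piece containing $\theta$, and a *main* phase, which runs a policy designed for that piece. Ambiguity is resolved in favour of the earliest piece. Kleinberg and Slivkins (2010) use a priority order on arms in the same way.

> **Algorithm 1**
>
> 1. **Input:** horizon $n$, rate $f$, compact sets $E_1,E_2,\dots$ covering $\mathbb R^d$, policies $\pi_1,\pi_2,\dots$
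> 2. *Selection phase.* Play each element of $B$ exactly $N=\lceil f(n)\rceil$ times and compute $\hat\theta$.
> 3. Let $m$ be the least index with $\operatorname{dist}(\hat\theta,E_m)\le\varepsilon_n=\sqrt{\log(n)/(\kappa N)}$.
> 4. *Main phase.* Discard the data and follow $\pi_m$, tuned for horizon $n$, until the rounds run out.

**Lemma 10.** *Suppose that $f(n)/\log n\to\infty$ and that for each $m$ the policy $\pi_m$ has $\sup_{\theta\in E_m}R_\theta(n)=O(f(n))$. Then Algorithm 1 achieves $f$.*

*Proof.* Fix $\theta$ and let $E_m$ be the first piece that contains it. The earlier pieces are at positive distance from $\theta$, and $\varepsilon_n\to0$. So for large $n$ the index $m$ is selected whenever $\|\hat\theta-\theta\|\le\varepsilon_n$. By (2) this fails with probability at most $2d/n$. The regret is therefore at most $(dN+2d)\max_x\Delta_x(\theta)+O(f(n))$. ∎

With Example 4, this shows that countable action sets achieve every rate in $\omega(\log n)$, as in the Lipschitz setting. Within a general piece we use forced exploration, in the manner of Abbasi-Yadkori et al. (2009) and Rusmevichientong and Tsitsiklis (2010).

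*Proof of Theorem 8.* Let $E$ satisfy (3). Play each element of $B$ exactly $\lceil4C^2f(n)^2\log(en)/\kappa\rceil$ times and put
$$S=\{\theta'\in E:\|\theta'-\hat\theta\|\le1/(2Cf(n))\}.$$
Then commit to an action that minimises $\max_{\theta'\in S}\Delta_x(\theta')$ over a fixed finite $(1/n)$-net of $\mathcal A$, or to any action if $S$ is empty.

If $\theta\in E$, then $\theta\in S$ with probability at least $1-2d/n$. In that case (3) shows that the chosen action has gap $O(f(n)/n)$. The regret is thus $O(f(n)^2\log(en))$ uniformly on $E$. Apply Lemma 10 with this rate. ∎

## 6 EVERY RATE OCCURS

The results so far do not exclude a gap between the rates. Our main theorem does, and it needs no regularity of $f$.

**Theorem 11.** *Let $f:\mathbb N\to[1,\infty)$ satisfy $f(n)/\log n\to\infty$ and $f(n)=O(\sqrt n)$. There is a compact action set in $\mathbb R^2$ for which $f$ is an optimal rate.*

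The existence of a consistent policy follows from (b) in Corollary 9 and implies (c). One might hope to combine policies for the rates $n^{1/2},n^{1/3},\dots$ into a consistent one. This is not always possible.

**Theorem 12.** *There is a compact action set in $\mathbb R^2$ for which every rate $n^p$ with $p>0$ is achievable, but no policy is consistent.*

The next result shows that the two ends of the range in Theorem 11 are the right ones. It also explains why the usual examples exhibit only two rates. The proof is in Appendix B.

**Proposition 13.** *Let $d\ge2$. The rate $\sqrt n$ is always achievable, and no policy has regret $o(\log n)$ for all $\theta$. If $\mathcal A$ is semialgebraic, then $\log n$ is an optimal rate when its convex hull is a polytope, and $\sqrt n$ is an optimal rate otherwise.*

## 7 PROOF OF THEOREMS 11 AND 12

The lower bounds use a finite-time form of the two-point argument of Lattimore and Szepesvári (2017).

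**Lemma 14.** *Let $x^*$ be optimal for $\theta$ and let $\langle x^*,\theta-\theta'\rangle=0$. Suppose that $\|x-x^*\|^2\le L\Delta_x(\theta)$ and $\Delta_x(\theta)+\Delta_x(\theta')\ge\gamma$ for all $x\in\mathcal A$. Then every policy satisfies*
$$R_\theta(n)+R_{\theta'}(n)\ge\frac{n\gamma}4\exp\Big(-\frac L2\|\theta-\theta'\|^2R_\theta(n)\Big).$$

*Proof.* We have $\langle x,\theta-\theta'\rangle^2=\langle x-x^*,\theta-\theta'\rangle^2\le L\|\theta-\theta'\|^2\Delta_x(\theta)$. By (1), $\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\le\frac L2\|\theta-\theta'\|^2R_\theta(n)$.

Let $F=\{\sum_t\Delta_{A_t}(\theta)\ge n\gamma/2\}$. The two regrets sum to at least $\frac{n\gamma}2(\mathbb P_\theta(F)+\mathbb P_{\theta'}(F^c))$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) bounds the sum of these probabilities below by $\frac12\exp(-\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'}))$. ∎

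**The action sets.** Let $\mathcal C\subset[0,1]$ be the middle-thirds Cantor set. Label its basic intervals by binary words, so that $I_\emptyset=[0,1]$ and $I_{w0},I_{w1}$ are the left and right thirds of $I_w$. A word $w$ of length $j-1$ has *generation* $j$. The middle third of $I_w$ then has length $r_w=3^{-j}$, and we write $z_w$ for its midpoint. Two distinct points of $\mathcal C$ *split at* $w$ if one lies in $I_{w0}$ and the other in $I_{w1}$.

Take positive weights with
$$m_\emptyset\le1/6,\qquad m_{w0},\,m_{w1}\le m_w/3.\tag{6}$$
Then $m_w\le r_w/2$, and the weights of $w$ and all its extensions sum to at most $3m_w$. Define
$$x_s=(0,1)+\sum_{w:\,z_w<s}m_w\,(1,-z_w),\qquad\mathcal A=\{x_s:s\in\mathcal C\}.$$
The series converges uniformly and its terms are continuous on $\mathcal C$, so $\mathcal A$ is compact. It spans $\mathbb R^2$ and lies in $[0,\frac12]\times[\frac12,1]$. The mean rewards are
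$$\langle x_u,\theta\rangle=\theta_2+\sum_{w:\,z_w<u}m_w(\theta_1-z_w\theta_2).$$

If $\theta_2\le0$, then $\theta_1-z\theta_2$ is non-decreasing in $z$, so $x_0$ or $x_1$ is optimal. If $\theta=\lambda(s,1)$ with $\lambda>0$, then an action is optimal when it collects exactly the terms with $z_w<s$. For $s\in\mathcal C$ this is $x_s$. For $s\notin\mathcal C$ it is $x_u$ for an endpoint $u$ of a basic interval. Hence countably many actions suffice outside the sets
$$P_l=\{\lambda(s,1):s\in\mathcal C,\ 1/l\le\lambda\le l\},\qquad l\in\mathbb N.$$
As in Example 4, the complement of their union is covered by countably many compact sets on each of which one action is optimal. Upper bounds therefore only need to be proved on each $P_l$.

For $s,u\in\mathcal C$, the gap of $x_u$ at $(s,1)$ is the sum of $m_v|s-z_v|$ over the midpoints $z_v$ between $s$ and $u$. If $s$ and $u$ split at $w$, then the sum contains the term $v=w$, and all its other terms come from extensions of $w$. Therefore
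$$\tfrac12m_wr_w\le\Delta_{x_u}(s,1)\le9m_wr_w,\qquad\|x_u-x_s\|^2\le18m_w^2\le18\,\Delta_{x_u}(s,1).\tag{7}$$

The next lemma finds hard pairs of parameters, at all small scales, inside one member of any countable closed cover. Let $P=\{\lambda(s,1):s\in\mathcal C,\ 1\le\lambda\le2\}$.

**Lemma 15.** *Suppose that countably many closed sets cover $P$. Then there are one of these sets $W$, a word $v$ and a number $\lambda\in(1,2)$ with the following property. For every extension $w$ of $v$ and every $s\in\mathcal C\cap I_w$, the parameter $\theta=\lambda(s,1)$ lies in $W$, and there is a $\theta'\in W$ such that, for all policies and all $n$,*
$$R_\theta(n)+R_{\theta'}(n)\ge\frac{n\,m_wr_w}8\exp\big(-2025\,r_w^2R_\theta(n)\big).\tag{8}$$

*Proof.* By Baire's theorem one of the sets, $W$, contains a non-empty relatively open subset of $P$. We can therefore choose $v$ and $\lambda$ so that $\Lambda=[\lambda-6r_v,\lambda+6r_v]\subseteq[1,2]$ and $\lambda'(s',1)\in W$ for all $\lambda'\in\Lambda$ and $s'\in\mathcal C\cap I_v$.

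Given $w$ and $s$, choose $s'\in\mathcal C$ so that $s$ and $s'$ split at $w$, and put
$$\theta'=\lambda'(s',1),\qquad\lambda'=\lambda\,\frac{\langle x_s,(s,1)\rangle}{\langle x_s,(s',1)\rangle}.$$
Then $\langle x_s,\theta-\theta'\rangle=0$. The denominator is at least $1/2$ and differs from the numerator by at most $|s-s'|/2$. So $|\lambda'-\lambda|\le2|s-s'|\le6r_w$, which gives $\theta'\in W$ and $\|\theta-\theta'\|\le15r_w$.

Every $u\in\mathcal C$ is separated by $z_w$ from one of $s$ and $s'$. Hence $\Delta_{x_u}(\theta)+\Delta_{x_u}(\theta')\ge m_wr_w/2$. By (7), Lemma 14 applies with $L=18$. ∎

*Proof of Theorem 11.* Inequality (8) suggests that a word $w$ costs regret of order $r_w^{-2}\log(1+nm_wr_w^3)$. We choose the weights so that these curves stay below $f$ and infinitely many of them nearly touch it.

**Choice of weights.** Let $K_j=9^j$ and
$$b_j=\min_{n\ge1}\frac{K_j^2}n\big(e^{f(n)/K_j}-1\big).$$
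The expression tends to infinity with $n$, because $f(n)/\log n\to\infty$. So the minimum is positive and is attained at some $n_j$. Taking $n=K_j^2$ and using $f(n)=O(\sqrt n)$ shows that the $b_j$ are bounded. Since $b_j\ge K_j/n_j$, it follows that $n_j\to\infty$.

Let $\gamma_j=\min\{\frac12,b_1,\dots,b_j\}$ and give each word of generation $j$ the weight $m_w=\gamma_j3^{-j}$. Then (6) holds and $m_wr_w=\gamma_j/K_j$. By the definition of $b_j$,
$$n\gamma_j/K_j\le K_j\big(e^{f(n)/K_j}-1\big)\qquad\text{for all }n\text{ and }j.\tag{9}$$

There is a $c>0$ with $\gamma_j\ge cb_j$ for infinitely many $j$. Indeed, if $\gamma_j\to0$ then $\gamma_j=b_j$ infinitely often. Otherwise $\gamma_j$ is bounded below while $b_j$ is bounded above. For these $j$, the inequality $e^y-1\ge ye^{y/2}$ gives
$$n_j\gamma_j/K_j\ge c\,f(n_j)\,e^{f(n_j)/(2K_j)}.\tag{10}$$

**Upper bound.** Let $\theta=\lambda(s,1)\in P_l$. Play each element of $B$ exactly $N$ times, let $\hat\lambda(\hat s,1)$ be a nearest point of $P_l$ to $\hat\theta$, and commit to $x_{\hat s}$. This nearest point is within $2\|\hat\theta-\theta\|$ of $\theta$. Hence $|\hat s-s|\le L\|\hat\theta-\theta\|$ for a constant $L$ that depends only on $l$. Take $N=\lceil L^2f(n)/\kappa\rceil$, so that exploration costs $O(f(n))$.

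If $s$ and $\hat s$ split in generation $j$, then $|\hat s-s|\ge3^{-j}$. By (2) this has probability at most $4e^{-f(n)/K_j}$. By (7) the gap of $x_{\hat s}$ is then at most $9l\gamma_j/K_j$, which decreases in $j$.

Let $J$ be the least $j\ge1$ with $K_j\ge f(n)$. Treating all generations $j\ge J$ together and using (9), the regret after committing is at most
$$9l\Big(\sum_{j<J}4e^{-f(n)/K_j}\frac{n\gamma_j}{K_j}+\frac{n\gamma_J}{K_J}\Big)\le9l\Big(4\sum_{j<J}K_j+K_J\big(e^{f(n)/K_J}-1\big)\Big)\le63\,l\,f(n).$$
The last step uses $\sum_{j<J}K_j\le\frac98f(n)$ and $e^y-1\le2y$ on $[0,1]$. By Lemma 10, $f$ is achievable.

**Lower bound.** Suppose that a policy has regret $o(f(n))$ at every point of $P$. Fix $0<\varepsilon<\min\{c/16,\,1/4050\}$. The closed sets
$$\{\theta:R_\theta(n)\le\varepsilon f(n)\text{ for all }n\ge N\},\qquad N\in\mathbb N,$$
cover $P$. Apply Lemma 15 with an extension $w$ of generation $j$, where $j$ is large and satisfies (10). At $n=n_j$, inequality (8) gives
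$$2\varepsilon f(n_j)\ge\frac{c\,f(n_j)}8\exp\Big(\big(\tfrac12-2025\varepsilon\big)\frac{f(n_j)}{K_j}\Big)\ge\frac{c\,f(n_j)}8.$$
This contradicts the choice of $\varepsilon$. ∎

*Proof of Theorem 12.* Let $a(w)$ be the number of ones in $w$ and take $m_w=\frac12r_w^{1+a(w)}$. These weights satisfy (6).

Fix $q\in\mathbb N$. Only countably many points of $\mathcal C$ have fewer than $q$ ones in their address, and the ray through each of them has a single optimal action. Every other point lies in some $I_v$ with $a(v)\ge q$. For $s,u\in\mathcal C\cap I_v$, (7) gives $\Delta_{x_u}(s,1)\le\frac92|s-u|^{q+2}$. So the part $E$ of $P_l$ with $s\in I_v$ has $\omega_E(r)=O(r^{q+2})$. By Corollary 9(c), every rate $n^p$ is achievable.

Now suppose that a policy is consistent. Apply Lemma 15 to the closed sets $\{\theta:R_\theta(n)\le N\sqrt n\text{ for all }n\}$, obtaining $N$, $v$ and $\lambda$. Let $s$ be the left endpoint of $I_v$, and put $\theta=\lambda(s,1)$ and $q=a(v)+2$. Each word $w=v0\cdots0$ has $s\in I_w$ and $m_wr_w=r_w^q/2$. At $n=r_w^{-4q}$, inequality (8) gives
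$$2N\sqrt n\ge\frac{n^{3/4}}{16}\exp\big(-2025\,n^{-1/(2q)}R_\theta(n)\big).$$
The parameter $\theta$ does not depend on $w$. By consistency the exponential tends to one as $w$ grows, which is a contradiction. ∎

**Remark 16.** Take the set constructed in Theorem 11 for $F(n)=\log^b(en)$ with $b>1$, and let $f(n)=\log^{(b-1)/2}(en)$. Let $j$ be the first generation with $K_j\ge F(n^3)/\log(en)$. Then $3^{-j}$ is of order $1/f(n)$, and (9) at horizon $n^3$ gives $\gamma_j/K_j\le eK_j/n^2=O(1/n)$. By (7) the set is $f$-flat. Its optimal rate is $F(n)=f(n)^2\log(en)$, so Theorem 8 is tight for it.

## 8 SUB-OPTIMALITY OF OPTIMISM

Lattimore and Szepesvári (2017) used three arms to show that optimism can lose an arbitrarily large constant factor. Repeating their configuration at all scales turns that factor into a power of $n$.

Let $V_t=I+\sum_{s\le t}A_sA_s^\top$. An optimistic policy computes a non-empty compact set $C_t\subset\mathbb R^d$ from the history and plays a maximiser of $\max_{\tilde\theta\in C_t}\langle x,\tilde\theta\rangle$. We make two assumptions, modelled on theirs.

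1. For every $\theta$ with $\|\theta\|\le2$ we have $\mathbb P_\theta(\theta\in C_t\text{ for all }t\le n)\ge9/10$.
2. All $\theta',\theta''\in C_t$ satisfy $(\theta'-\theta'')^\top V_{t-1}(\theta'-\theta'')\le\beta$, where $\beta=\beta_n\ge1$ is at most polylogarithmic in $n$.

The confidence sets of Abbasi-Yadkori et al. (2011) satisfy both. Let $\delta_j=2^{-j^2}$ and
$$\mathcal A=\{(0,1)\}\cup\{x_j:j\ge4\},\qquad x_j=(4^j\delta_j,\ 1-\delta_j).$$
This set is compact and lies in the unit disc.

**Theorem 17.** *On this action set every rate in $\omega(\log n)$ is achievable. Every optimistic policy that satisfies assumptions 1 and 2 has $R_\theta(n)\ge n^{1/2-o(1)}$ at $\theta=(0,1)$.*

*Proof.* The first claim follows from Example 4 and Lemma 10. For the second, let $n$ be large and let $J$ be the largest integer with $n\delta_J^2>4\beta\log(1+n)$. Then $J^2\sim\frac12\log_2n$. Put $\theta'=(2\cdot4^{-J},1)$, so that $\langle x_J,\theta'\rangle=1+\delta_J$ while $h(\theta)=1$.

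If both $\theta$ and $\theta'$ lie in $C_t$, then some $\tilde\theta\in C_t$ has $\langle A_t,\tilde\theta-\theta\rangle\ge\delta_J$. By assumption 2 this implies $A_t^\top V_{t-1}^{-1}A_t\ge\delta_J^2/\beta$. It cannot happen in every round, because $\sum_tA_t^\top V_{t-1}^{-1}A_t\le4\log(1+n)$ (Abbasi-Yadkori et al., 2011, Lemma 11). Hence the event $F=\{\theta\in C_t\text{ for all }t\le n\}$ has $\mathbb P_\theta(F)\ge9/10$ and $\mathbb P_{\theta'}(F)\le1/10$.

Let $T_j$ be the number of plays of $x_j$ and let $Q=\sum_jT_j16^j\delta_j^2$. Then $\sum_t\langle A_t,\theta-\theta'\rangle^2=4Q/16^J$. Applying Lemma 6 to $F\cap\{Q\le16^J/4\}$ gives
$$\mathbb P_\theta\big(F\cap\{Q>16^J/4\}\big)\ge\tfrac9{10}-\sqrt{e/10}\ge\tfrac13.$$

We work on this last event. Whenever $x_j$ is played, some $\tilde\theta\in C_t$ has $\langle x_j,\tilde\theta-\theta\rangle\ge\delta_j$. By assumption 2, $x_j$ has then been played at most $\beta/\delta_j^2$ times before. Hence $T_j\delta_j^2\le2\beta$.

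Let $k$ be the least integer with $16^k\ge2\beta$. The arms with $j<J-k$ contribute at most $16^J/15$ to $Q$, so the others contribute at least $16^J/8$. Since $16^j\delta_j$ is decreasing,
$$\frac{16^J}8\le\sum_{j\ge J-k}T_j16^j\delta_j^2\le16^J\delta_{J-k}\sum_jT_j\delta_j.$$
The gap of $x_j$ at $\theta$ is $\delta_j$, so $R_\theta(n)\ge2^{(J-k)^2}/24$. Finally $k=O(\log\log n)=o(J)$, and this bound is $n^{1/2-o(1)}$. ∎

## 9 SUMMARY

The optimal rates of linear bandits fill the whole range from $\log n$ to $\sqrt n$, although semialgebraic action sets show only the two ends. Polylogarithmic and sub-polynomial rates are decided exactly by the flatness of the support function on countably many pieces. Explore-then-commit attains a rate in these classes whenever any policy does. Optimism, on the other hand, can be inconsistent on a countable action set.

Two questions remain open. The existence of a consistent policy lies between conditions (b) and (c) of Corollary 9 and is strictly stronger than (c), but we have no geometric criterion for it. We also do not know which action sets achieve the rate $\log n$ itself, since the selection phase of Algorithm 1 costs slightly more than that.

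## A PROOF OF COROLLARIES 3 AND 9

*Necessity in Corollary 9.* By Theorem 2, an achievable rate $f$ gives a cover satisfying (3). Since $\omega_E$ is non-decreasing,
$$Cf(n)\le1/r\quad\Longrightarrow\quad\omega_E(r)\le1/(rn).\tag{11}$$
For (a), let $f(n)=\log^b(en)$, choose $0<a<1/b$ and take $n=\lceil\exp(2r^{-a})\rceil$. For (b), take $n=\lceil r^{-q-1}\rceil$. For (c), take the same $n$ and $f(n)=n^{1/(q+2)}$. In each case the hypothesis of (11) holds for small $r$, and its conclusion gives the stated bound.

*Sufficiency in Corollary 9.* Since $\omega_E$ is bounded, it is enough to check (3) for large $n$ and then apply Theorem 8. For (a), use $f(n)=\log^{1/a}(en)$. For (c), use $f(n)=n^{1/q}$ with $q$ arbitrarily large.

For (b), list the cover as $E_1,E_2,\dots$. Let $q(n)$ be the largest positive integer $q\le\sqrt{\log n}$ such that $\omega_{E_m}(n^{-1/q})\le1/n$ for all $m\le q$, and let $q(n)=1$ if there is none. Every fixed $q$ qualifies for large $n$, so $q(n)\to\infty$. Then $f(n)=n^{1/q(n)}$ tends to infinity and is $n^{o(1)}$, and $\mathcal A$ is $f$-flat. ∎

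*Proof of Corollary 3.* Corollary 9(c) gives a cover with $\omega_E(r)=O(r^3)$. By Baire's theorem, every non-empty open set contains an open ball $U$ that lies in a single piece $E$. If $\theta\pm u\in U$, then for every action $x$,
$$0\le h(\theta+u)+h(\theta-u)-2h(\theta)\le\Delta_x(\theta+u)+\Delta_x(\theta-u).$$
For a suitable $x$, the right side is at most $2\omega_E(2\|u\|)=O(\|u\|^3)$. A continuous function on an interval whose symmetric second derivative vanishes is affine. Hence $h$ is affine on $U$, and its gradient there is the unique optimal action. ∎

## B PROOF OF PROPOSITION 13

*The rate $\sqrt n$.* Wang (2026, Theorem 1) gives a policy with regret at most $288d\sqrt n$ whenever $\mathcal A$ and $\theta$ lie in the unit ball and the noise is 1-subgaussian. Dividing the rewards by $l$ gives regret $O(\sqrt n)$ uniformly on $\{\|\theta\|\le l\}$. Now apply Lemma 10.

*No rate $o(\log n)$.* By Alexandrov's theorem, the convex function $h$ has a second-order expansion at some $\theta$. Let $x_\theta=\nabla h(\theta)$ be the optimal action. Since $h$ is also Lipschitz, there is an $L$ such that
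$$h(\theta+u)\le h(\theta)+\langle x_\theta,u\rangle+L\|u\|^2\qquad\text{for all }u.\tag{12}$$
Taking $u=(x-x_\theta)/(2L)$ and using $h(\theta+u)\ge\langle x,\theta+u\rangle$ gives
$$\|x-x_\theta\|^2\le4L\Delta_x(\theta)\qquad\text{for all }x\in\mathcal A.\tag{13}$$

As $d\ge2$ and $\mathcal A$ spans $\mathbb R^d$, some action has a non-zero component $u$ orthogonal to $x_\theta$. Fix $t$ so large that $x_\theta$ is sub-optimal for $\theta'=\theta+tu$. By compactness, $\min_x(\Delta_x(\theta)+\Delta_x(\theta'))>0$. If $R_\theta(n)=o(\log n)$, then Lemma 14 forces $R_{\theta'}(n)\ge n^{1-o(1)}$.

*Semialgebraic sets.* If the convex hull is a polytope, then finite-armed UCB on its vertices achieves $\log n$. Suppose that it is not. The function $h$ is semialgebraic, so it is $C^2$ on a dense open set with finitely many connected components (van den Dries, 1998, Chapter 7). If its Hessian vanished on that set, then finitely many actions would suffice there, and by continuity everywhere. The hull would then be a polytope.

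So there are a vector $v$ and a closed ball $D$ such that, on a neighbourhood of $D$, the function $h$ is $C^2$ and non-zero and $v^\top\nabla^2h\,v>0$. Inequalities (12) and (13) hold on $D$ with a single $L$. For $\theta\in D$ let
$$v_\theta=v-\frac{\langle x_\theta,v\rangle}{h(\theta)}\,\theta.$$
Then $\langle x_\theta,v_\theta\rangle=0$. Homogeneity gives $\nabla^2h(\theta)\theta=0$, so $v_\theta^\top\nabla^2h(\theta)v_\theta=v^\top\nabla^2h(\theta)v$. Hence there is a $c>0$ such that, for all $\theta\in D$, all small $t$ and $\theta'=\theta+tv_\theta$,
$$\Delta_x(\theta)+\Delta_x(\theta')\ge h(\theta)+h(\theta')-2h\Big(\frac{\theta+\theta'}2\Big)\ge ct^2\qquad\text{for all }x\in\mathcal A.$$

Suppose that a policy has regret $o(\sqrt n)$ on $D$, and let $\varepsilon>0$. By Baire's theorem there are an open ball in $D$ and an $N$ such that $R_\theta(n)\le\varepsilon\sqrt n$ on that ball for all $n\ge N$. Apply Lemma 14 at its centre, with $t=n^{-1/4}$ and $n$ large. This gives $2\varepsilon\ge\frac c4e^{-C\varepsilon}$, where $C=2L\max_{\theta\in D}\|v_\theta\|^2$ does not depend on $\varepsilon$. The inequality is false for small $\varepsilon$. ∎
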